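\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\xs}{x^{\star}}
\newcommand{\gs}{g^{\star}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{algo}{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{Asymptotic optimality from stochastic subgradients alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

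\begin{document}
\maketitle

\begin{abstract}
Averaged stochastic approximation is known to be asymptotically optimal on nonsmooth problems that admit a sufficiently regular active manifold. We show that optimality requires no such structure. For convex losses, and locally for weakly convex ones, we give a one-pass stochastic subgradient method that attains the local minimax bound of H\'ajek and Le Cam whenever the minimizer is differentiable with respect to linear perturbations. This condition holds for almost every linear perturbation of every such problem. Under nondegenerate noise, it is also necessary for a regular asymptotically linear estimator to exist. Classical averaging does not suffice: it can miss even the $n^{-1/2}$ rate on a strongly convex problem whose solution map is locally linear.
\end{abstract}

\section{Introduction}
On a smooth problem, the average of the stochastic gradient iterates is asymptotically normal with the smallest possible covariance \cite{PJ}. Davis, Drusvyatskiy, and Jiang \cite{DDJ} extended this theorem to a broad class of nonsmooth problems. Their work leaves a gap between what can be estimated and what can be estimated online. The only geometric hypothesis in their lower bound is that the solution varies smoothly under perturbations. Their online guarantee also needs an active manifold, two regularity conditions along it, and noise whose tangential part is Lipschitz at the solution in mean square. In this paper we close the gap for convex and weakly convex minimization.

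We consider the problem
\begin{equation}\label{eq:prob}
\min_x~\varphi(x):=f(x)+\delta_{\cX}(x),\qquad\text{where}\qquad f(x)=\mathop{\E}_{z\sim\cP}f(x,z).
\end{equation}
Here $\delta_\cX$ is the indicator function of a compact convex set, and the losses $f(\cdot,z)$ are Lipschitz and weakly convex. Neither the losses nor their mean need be differentiable. An algorithm may project onto $\cX$ and may evaluate one subgradient $g(x,z)\in\partial f(x,z)$ per sample. It is not told where $f$ is nonsmooth.

The sensitivity of a minimizer $\xs$ is recorded by the solution map $S(v)=\{x: v\in\partial\varphi(x)\}$. Our structural hypothesis is that this map has a derivative at one point:
\begin{equation}\label{eq:diff}
x-\xs=Jv+o(\|v\|)\qquad\text{as }(x,v)\to(\xs,0)\text{ with }x\in S(v).
\end{equation}
The matrix $J$ may be singular, and it is singular whenever $\varphi$ has a kink at $\xs$. Informally, we prove the following.
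\begin{quote}
Whenever the solution map is differentiable, one pass of stochastic subgradients suffices to match sample average approximation (SAA) and to attain the local minimax bound. If the solution map is not differentiable and the noise is nondegenerate, then no estimator, online or offline, is regular and asymptotically linear.
\end{quote}

More precisely, we construct a method whose $n$ query points have an average $\bar x_n$ satisfying
\begin{equation}\label{eq:clt}
\sqrt n(\bar x_n-\xs)\xrightarrow{D}\mathsf N\big(0,\;J\cdot{\rm Cov}(g(\xs,z))\cdot J^\top\big).
\end{equation}
The limit follows from a finite-sample estimate whose constants do not depend on the dimension. No manifold, constraint qualification, semialgebraicity, or continuity of the noise is assumed, and no rate is required in \eqref{eq:diff}. The last point matters, because differentiability without a rate is what Rademacher's theorem provides. Consequently, \eqref{eq:clt} applies to \emph{every} convex problem of the form \eqref{eq:prob}, with any data distribution, after almost every linear perturbation.

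The classical method cannot play this role. Consider the strongly convex function
\begin{equation}\label{eq:bad}
f(a,b)=\tfrac12(a^2+b^2)+|b|+\max\big\{|b|-\tfrac14a_+^2,\,0\big\},\qquad a_+=\max\{a,0\}.
\end{equation}
Its solution map is $S(v)=(v_1,0)$ near the origin, and the line $\{b=0\}$ is an active manifold. We will see that the averaged subgradient method with stepsizes $k^{-\gamma}$ has an error of order $n^{-\gamma/2}$ on this function, for every $\gamma\in(0,1)$.

Let us explain the difficulty and its resolution informally. A subgradient method generates pairs $(x_k,w_k)$ in the graph of $\partial\varphi$, and one would like to sum the relations $x_k-\xs\approx Jw_k$. However, the vectors $w_k$ do not tend to zero, so \eqref{eq:diff} says nothing about them. Their averages over long windows are small, but the averaged pairs leave the graph. The distance to the graph is controlled by the square root of a Fenchel--Young gap, which for the subgradient method has the order of the stepsize. An error of $o(n^{-1/2})$ therefore calls for stepsizes of order $o(1/n)$, and such steps are too short to track the solution.

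We separate the gap from the stepsize by querying at a mixture of the subgradient iterate and moving averages of past queries, taken over geometrically spaced windows. The usual energy inequality then bounds a weighted sum of the gaps at all window lengths, and the weights grow without bound. Hence the gap is already $o(1/n)$ on windows long enough for \eqref{eq:diff} to apply. A short final run on a tilted problem cancels the sum of the observed subgradients, without estimating $J$.

\paragraph{Earlier work.} To our knowledge, existing online optimality results require the population objective to be smooth near the solution \cite{PJ,AD,JP}, or to be smooth along an active manifold \cite{DR,DDJ}. Covariance estimation and Berry--Esseen bounds for nonsmooth stochastic approximation were subsequently developed in \cite{JRB,CYZ}. The limit theory of SAA is classical \cite{Shapiro,KR}; for nonsmooth convex losses see \cite{Haberman,Brunel}. The recent work \cite{ADS} treats convex losses with no further structure, but its goal is stationarity rather than a limit law.

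Several ingredients of our method are borrowed. Epochs of doubling length come from \cite{HK}, and proximal subproblems from \cite{DG}. Querying at averaged points appears in \cite{NS,Cutkosky,Defazio}, and multiple momentum buffers appear in \cite{Lucas}. Lemma~\ref{lem:zf} is a version of the Zames--Falb inequality \cite{ZF,LRP} in which the slack is retained. The final phase is a matrix-free form of Le Cam's one-step correction \cite[Section 5.7]{vdV}. The principle that regular estimation forces differentiability is due to van der Vaart \cite{vdV91}; see also \cite{HP}.

Our results have three limitations. The method takes as input the sample size and crude bounds on two problem constants, although Corollary~\ref{cor:free} removes the latter under a logarithmic rate in \eqref{eq:diff}. For nonconvex losses the guarantee is local. Finally, unlike \cite{DDJ}, we do not treat general variational inequalities or losses that fail to be weakly convex.

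\paragraph{Outline.} Section~\ref{sec:notation} sets out the assumptions. Section~\ref{sec:saa} treats SAA, the lower bound, and the necessity of \eqref{eq:diff}. Section~\ref{sec:algo} gives the counterexample and the method. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:pillars} presents the two estimates on which it rests. The longer proofs are in the appendices.

\section{Notation and basic constructions}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ and for the operator norm. The symbols $B_r(y)$, $P_\cX$, and $N_\cX$ denote the closed ball, the projection, and the normal cone.

\subsection{Weakly convex losses}
A closed function $\varphi$ is \emph{$\rho$-weakly convex} if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential has convex values and a closed graph, and $v\in\partial\varphi(x)$ holds exactly when
\begin{equation}\label{eq:subgrad}
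\varphi(x')\ge\varphi(x)+\ip{v,x'-x}-\tfrac\rho2\|x'-x\|^2\qquad\text{for all }x'.
\end{equation}
In particular, any two points of $\gph\partial\varphi$ satisfy
\begin{equation}\label{eq:hypo}
\ip{v-v',x-x'}\ge-\rho\|x-x'\|^2.
\end{equation}
A point $x$ is \emph{critical} if $0\in\partial\varphi(x)$. We refer to \cite{RW} for background.

\begin{assumption}[Losses]\label{ass:A}
The set $\cX$ is nonempty, compact, and convex. On an open convex set containing $\cX$, each loss $f(\cdot,z)$ is $L(z)$-Lipschitz and $\rho(z)$-weakly convex, and $f(x,\cdot)$ is integrable. There are constants $G,\rho>0$ with $\E L(z)^2\le G^2$ and $\E\rho(z)\le\rho$. The oracle $g(x,z)\in\partial f(x,z)$ is jointly measurable.
\end{assumption}

For convex losses any $\rho>0$ will do. Subdifferentiation commutes with expectation under Assumption~\ref{ass:A} \cite[Theorem 2.7.2]{Clarke}, so for $x\in\cX$ we have
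\begin{equation}\label{eq:inter}
\partial\varphi(x)=\{\E\tilde g(z):\tilde g\text{ is a measurable selection of }\partial f(x,\cdot)\}+N_\cX(x).
\end{equation}
Given a critical point $\xs$, we fix a selection $\gs(z)\in\partial f(\xs,z)$ with $-\E\gs\in N_\cX(\xs)$ and set
$$\xi(z):=\gs(z)-\E\gs,\qquad\Sigma:=\E[\xi\xi^\top].$$

\subsection{Differentiable solution maps}
\begin{definition}[Differentiability]
The solution map is \emph{differentiable at a critical point $\xs$, with Jacobian $J$}, if for every $\epsilon>0$ the estimate $\|x-\xs-Jv\|\le\epsilon\|v\|$ holds for all $(x,v)\in\gph\partial\varphi$ sufficiently close to $(\xs,0)$.
\end{definition}

This is weaker than the smooth invertibility used in \cite{DDJ}, since $S$ need not be single-valued or differentiable at any other point. We will use two assumptions on $S$.

\begin{assumption}[Error bound]\label{ass:B}
There is $\mu\in(0,\rho]$ such that $\mu\|x-\xs\|\le\|v\|$ for all $(x,v)\in\gph\partial\varphi$. We set $\kappa:=\rho/\mu$.
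\end{assumption}

\begin{assumption}[Differentiability]\label{ass:C}
The solution map is differentiable at $\xs$, with Jacobian $J$.
\end{assumption}

Assumption~\ref{ass:B} makes $\xs$ the only critical point, and hence the minimizer. Since $S(v)$ is never empty, the two assumptions together give $\|J\|\le1/\mu$. The next lemma shows that Assumption~\ref{ass:B} is automatic for convex problems, and amounts to a localization otherwise.

\begin{lem}[Localization]\label{lem:local}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:C} hold at a local minimizer $\xs$. Then $\ip{v,Jv}\ge0$ for all $v$, and the following are true.
\begin{enumerate}
\item If $\xs$ is the only critical point, and in particular if $f$ is convex, then Assumption~\ref{ass:B} holds for some $\mu$.
\item For all small $r>0$ and all $y\in B_{r/2}(\xs)$, the problem with constraint set $\cX\cap B_r(y)$ satisfies Assumptions~\ref{ass:A}--\ref{ass:C} with the same $J$.
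\end{enumerate}
\end{lem}

Assumption~\ref{ass:C} is generic. For convex functions this is Mignot's theorem \cite{Mignot}, and the standard argument extends to our setting.

\begin{prop}[Genericity]\label{prop:generic}
Suppose that Assumption~\ref{ass:A} holds. For Lebesgue almost every $v$, the problem with losses $f(x,z)-\ip{v,x}$ satisfies Assumption~\ref{ass:C} at all of its critical points.
\end{prop}

The oracle may be discontinuous at $\xs$. However, $J$ annihilates its jumps.

\begin{lem}[Continuity of the relevant noise]\label{lem:noise}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:C} hold. If $x_j\to\xs$ and $g_j(z)\in\partial f(x_j,z)$ are measurable selections, then $\E\|J(g_j-\gs)\|^2\to0$. In particular, $Jg(\xs,z)=J\gs(z)$ almost surely, and the covariance in \eqref{eq:clt} equals $J\Sigma J^\top$.
\end{lem}

\section{SAA and the limits of estimation}\label{sec:saa}
This section establishes the benchmark for online methods. Let $z_1,\dots,z_n$ be i.i.d.\ samples from $\cP$. An estimator $T_n$ is \emph{asymptotically linear} if $\sqrt n(T_n-\xs)=n^{-1/2}\sum_k\phi(z_k)+o_P(1)$ for some square integrable $\phi$ with mean zero. The expansion of interest is
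\begin{equation}\label{eq:expand}
\sqrt n(T_n-\xs)=-\frac1{\sqrt n}\sum_{k=1}^nJ\xi(z_k)+o_P(1).
\end{equation}

\begin{thm}[Sample average approximation]\label{thm:saa}
Suppose that Assumptions~\ref{ass:A}--\ref{ass:C} hold. Then any measurable choice of a critical point of $\frac1n\sum_{k=1}^nf(\cdot,z_k)+\delta_\cX$ satisfies \eqref{eq:expand}.
\end{thm}

Let $\mathcal H$ be the space of bounded measurable functions $h(z)$ with mean zero. For $h\in\mathcal H$ and large $n$, define $d\cP_{n,h}=(1+h/\sqrt n)\,d\cP$. Fix a minimizer $\xs_{n,h}$ of \eqref{eq:prob} under $\cP_{n,h}$, with $\xs_{n,0}=\xs$, and let $\E_{n,h}$ denote expectation over $n$ samples from $\cP_{n,h}$. An estimator is \emph{regular} if, under such sampling, $\sqrt n(T_n-\xs_{n,h})$ has a limit law that does not depend on $h$. The following bound extends those of \cite{DR,DDJ} to nonsmooth losses.

\begin{thm}[Asymptotic optimality]\label{thm:lower}
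Suppose that Assumptions~\ref{ass:A}--\ref{ass:C} hold. Let $\mathcal L\colon\R^d\to[0,\infty)$ have closed, convex, symmetric sublevel sets. Then every sequence of estimators satisfies
$$\sup_{H\subset\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ \E_{n,h}\,\mathcal L\big(\sqrt n(T_n-\xs_{n,h})\big)\ \ge\ \E\mathcal L(Z),\qquad Z\sim\mathsf N(0,J\Sigma J^\top).$$
Any estimator satisfying \eqref{eq:expand} is regular, and attains equality when $\mathcal L$ is also bounded and continuous.
\end{thm}

Differentiability cannot be weakened, even if all the samples are available at once.

\begin{thm}[Necessity]\label{thm:nec}
Suppose that Assumption~\ref{ass:A} holds, that $\xs$ minimizes $\varphi$, and that $\Sigma$ is nonsingular. If some estimator is regular and asymptotically linear, then Assumption~\ref{ass:C} holds.
\end{thm}

\section{Stochastic approximation: a counterexample \& a method}\label{sec:algo}
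\subsection{Classical averaging is not enough}
Let $f$ be the function \eqref{eq:bad}. It is a maximum of two strongly convex functions. It dominates $\frac12a^2+|b|$, with equality when $b=0$, and therefore $S(v)=(v_1,0)$ for small $v$. Take $\cX=[-4,4]^2$ and $f(x,z)=f(x)+\ip{z,x}$, where $z$ is uniform on $\{\pm\frac14\}\times\{\pm1\}$. Then Assumptions~\ref{ass:A}--\ref{ass:C} hold with $\xs=0$.

\begin{prop}[Failure of averaging]\label{prop:fail}
Fix $\gamma\in(0,1)$, $\alpha_1\in(0,1]$, and a measurable selection $g(x)\in\partial f(x)$. Set $\alpha_k=\alpha_1k^{-\gamma}$, $x_1=0$, and $x_{k+1}=P_\cX(x_k-\alpha_k(g(x_k)+z_k))$. Then there is $c>0$ such that
$$\liminf_{n\to\infty}\ \Pr\Big(\Big\|\frac1n\sum_{k=1}^nx_k-\xs\Big\|\ge c\,n^{-\gamma/2}\Big)>0.$$
\end{prop}

The hypothesis of \cite{DDJ} that fails here is strong $(a)$-regularity: for $a>0$, the tangential derivatives at $(a,a^2)$ and $(a,0)$ differ by $a/2$. Thus that hypothesis cannot be removed from their theorem.

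\subsection{A subgradient method with memory at every scale}
The basic routine approximately minimizes the strongly convex function
\begin{equation}\label{eq:psi}
\psi(x):=\varphi(x)-\ip{v,x}+\rho\|x-y\|^2
\end{equation}
for a given center $y\in\cX$ and tilt $v\in\R^d$, using $N$ fresh samples.

\begin{algo}[$\mathsf{Epoch}(y,v,N)$]\label{alg:epoch}
Set $\alpha=4/(\rho N)$, $\beta_i=4^{i+1}/N$, and $\cI=\{i\ge1:\beta_i\le1\}$. All sums over $i$ range over $\cI$. Initialize $u_0=y$ and $m_1^i=y$. For $k=1,\dots,N$, draw $z_k\sim\cP$ and compute
$$\boxed{\begin{aligned}
x_k&=P_\cX\Big(\frac{u_{k-1}+\sum_i2^im_k^i}{1+\sum_i2^i}\Big),\\
g_k&=g(x_k,z_k)-v+2\rho(x_k-y),\\
u_k&=x_k+\textstyle\sum_i2^i(x_k-m_k^i)-\alpha g_k,\\
m_{k+1}^i&=(1-\beta_i)m_k^i+\beta_ix_k\qquad(i\in\cI).
\end{aligned}}$$
Return the average $y^+=\frac1N\sum_kx_k$ and the residual $s=\alpha^{-1}(y-u_N)+2\rho N(y-y^+)$.
\end{algo}

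When $\cI$ is empty, this is the projected subgradient method. When $v=0$, the residual is the sum of the observed subgradients and of the normal vectors produced by the projections. The full method chains epochs together.

\begin{algo}\label{alg:main}
The inputs are $n\ge8$, the constants $\rho$ and $\mu$, and any $y\in\cX$. Set
$$q=\lceil45\kappa^2\rceil,\qquad T=\lfloor n^{1/6}\rfloor,\qquad n_2=T\lfloor\sqrt n\rfloor,\qquad n_1=n-n_2.$$
Let $N_j=2^{\lfloor j/q\rfloor}$, and let $\ell$ be maximal with $N_0+\dots+N_\ell\le n_1$. Increase $N_\ell$ so that equality holds.
\begin{enumerate}
\item \textbf{Phase I.} For $j=0,\dots,\ell$, update $(y,s_j)\leftarrow\mathsf{Epoch}(y,0,N_j)$.
\item \textbf{Phase II.} Set $v=-(s_0+\dots+s_\ell)/n_2$. Repeat $T$ times: replace $y$ by the average returned by $\mathsf{Epoch}(y,v,\lfloor\sqrt n\rfloor)$.
\item Output the average $\bar x_n$ of all $n$ query points.
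\end{enumerate}
\end{algo}

Each sample costs one subgradient, one projection, and $O(d\log n)$ further operations. The method stores $O(\log n)$ vectors, and all of its queries are feasible.

\section{Asymptotic normality}\label{sec:main}
Number the queries of Algorithm~\ref{alg:main} consecutively, and let
$$\nu_k:=g(x_k,z_k)-\E[g(x_k,z_k)\mid z_1,\dots,z_{k-1}]$$
be the noise. For a matrix $J$ with $\|J\|\le1/\mu$, we measure the nonlinearity of $S$ at scale $r$ by
$$\omega(r):=\sup\Big\{\frac{\mu\|x-\xs-Jv\|}{\|v\|}\cdot\min\Big\{1,\frac r{\|v\|}\Big\}\ :\ v\ne0,\ x\in S(v)\Big\}.$$
Under Assumption~\ref{ass:B}, this function is nondecreasing, is at most $2$, and satisfies $\omega(tr)\le t\,\omega(r)$ for $t\ge1$. If $J$ is the Jacobian in Assumption~\ref{ass:C}, then $\omega(r)\to0$ as $r\to0$; to see this, treat the cases $\|v\|\le\sqrt r$ and $\|v\|>\sqrt r$ separately. The following is our main result.

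\begin{thm}[Asymptotic normality and optimality]\label{thm:main}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold. There is a numerical constant $C$ such that for every $n\ge8$ and every matrix $J$ with $\|J\|\le1/\mu$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:finite}
\E\Big\|\sqrt n(\bar x_n-\xs)+\frac1{\sqrt n}\sum_{k=1}^nJ\nu_k\Big\|\le C\kappa^C\cdot\frac G\mu\cdot\Big(n^{-1/12}+\omega\big(Gn^{-1/6}\big)^{1/9}\Big).
\end{equation}
If Assumption~\ref{ass:C} also holds, then $\bar x_n$ satisfies \eqref{eq:expand}. Consequently
$$\sqrt n(\bar x_n-\xs)\xrightarrow{D}\mathsf N(0,J\Sigma J^\top),$$
the estimator $\bar x_n$ is within $o_P(n^{-1/2})$ of SAA, and it is regular and optimal in the sense of Theorem~\ref{thm:lower}.
\end{thm}

We have not tried to optimize the exponents. The limit is the same for all valid choices of $\rho$ and $\mu$. Combining the theorem with Lemma~\ref{lem:local}, Proposition~\ref{prop:generic}, and Theorem~\ref{thm:nec} gives a characterization for convex problems.

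\begin{cor}[Convex problems]\label{cor:convex}
Suppose that Assumption~\ref{ass:A} holds, that $f$ is convex, that $\xs$ minimizes $\varphi$, and that $\Sigma$ is nonsingular. The following are equivalent.
\begin{enumerate}
\item Some estimator is regular and asymptotically linear.
\item The solution map is differentiable at $\xs$.
\item For every sufficiently small input $\mu>0$, the output of Algorithm~\ref{alg:main} is regular and asymptotically linear.
\end{enumerate}
In this case the output is asymptotically optimal. With no condition on $\Sigma$, the second and third statements, and optimality, hold after almost every linear perturbation of the losses.
\end{cor}

A very slow rate of differentiability is enough to dispense with knowledge of $\rho$ and $\mu$.

\begin{cor}[No tuning]\label{cor:free}
Suppose that Assumptions~\ref{ass:A}--\ref{ass:C} hold and that $\omega(r)=O(\log^{-\theta}(1/r))$ for some $\theta>0$. Then Algorithm~\ref{alg:main}, run with the inputs $\rho=1/\mu=\log\log n$, satisfies \eqref{eq:expand}.
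\end{cor}

This hypothesis holds if $S$ is $C^2$ near the origin. It also holds if $\varphi$ is semialgebraic, because $\omega$ is then a semialgebraic function tending to zero.

\subsection{Nonconvex problems and nonlinear programming}
By Lemma~\ref{lem:local}, Theorem~\ref{thm:main} applies at any local minimizer satisfying Assumption~\ref{ass:C}, once the method is confined to a small ball around a preliminary estimate. This takes the place of the hypothesis in \cite{DDJ} that the iterates converge. By Proposition~\ref{prop:generic}, every local minimizer is covered after almost every linear perturbation.

\begin{example}[Nonlinear programming]
Consider minimizing $f$ subject to $c_i(x)\le0$, where $f$ and the $c_i$ are $C^2$ and possibly nonconvex. Suppose that linear independence of the active gradients, strict complementarity, and second-order sufficiency hold at $\xs$, with multipliers $\lambda^\star$. Add the penalty $M\sum_i\max\{c_i(x),0\}$ to the losses, with $M>\max_i\lambda_i^\star$. The penalty is locally weakly convex, and $\xs$ is a local minimizer of the penalized problem \cite{HM}.

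At points of the subdifferential graph near $(\xs,0)$, linear independence forces the multipliers of the active constraints into $(0,M)$. Those constraints therefore hold with equality. The implicit function theorem now gives Assumption~\ref{ass:C} with $J=(PHP)^\dagger$, where $H$ is the Hessian of the Lagrangian and $P$ projects onto the tangent space of the active constraints. We recover the optimal covariance of \cite{DR,DDJ} without projecting onto the nonlinear constraints.
\end{example}

\section{The two pillars of the proof of Theorem~\ref{thm:main}}\label{sec:pillars}
The algorithm commutes with translations and with the rescaling $x\mapsto\rho x/G$, $f\mapsto\rho f/G^2$. In this section and in Appendices~\ref{app:saa}, \ref{app:pillars}, and \ref{app:main} we therefore assume
$$G=\rho=1,\qquad\xs=0,\qquad\varphi(0)=0.$$
Under Assumption~\ref{ass:B} we then have $\mu=1/\kappa$ and $\|J\|\le\kappa$. Also $\|x\|\le\kappa$ on $\cX$, because $\partial\varphi(x)$ contains $\E g(x,z)$. We write $a\lesssim b$ when $a\le C\kappa^Cb$ for a numerical constant $C$.

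Consider one epoch. The function $\psi$ in \eqref{eq:psi} is $1$-strongly convex. Let $\hat y$ be its minimizer, and set $\Delta:=\psi(y)-\psi(\hat y)\ge\frac12\|y-\hat y\|^2$. The conjugate $\psi^*$ is finite everywhere, and the Fenchel--Young gap
$$\Gamma(x,p):=\psi(x)+\psi^*(p)-\ip{p,x}\ge0$$
vanishes exactly on $\gph\partial\psi$. The starting point is that a moving average of past queries is dual to a moving average of \emph{future} subgradients.

\begin{lem}[Averaging inequality]\label{lem:zf}
Let $w_k\in\partial\psi(x_k)$ for $k=1,\dots,l$, and let $\beta\in(0,1]$. Define
$$m_1=y,\quad m_{k+1}=(1-\beta)m_k+\beta x_k,\qquad\qquad p_l=0,\quad p_{k-1}=(1-\beta)p_k+\beta w_k.$$
Then
\begin{equation}\label{eq:zf}
\frac{\Gamma(y,p_0)}\beta+\sum_{k=1}^l\Gamma(x_k,p_k)\ \le\ \frac\Delta\beta+\sum_{k=1}^l\ip{w_k,x_k-m_k}.
\end{equation}
\end{lem}
\begin{proof}
Set $Q_k=\psi^*(p_k)-\ip{p_k,m_{k+1}}$. Convexity of $\psi^*$ and the two recursions give
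$$Q_{k-1}-Q_k\le\beta\big[\psi^*(w_k)-\psi^*(p_k)+\ip{p_k,x_k}-\ip{w_k,m_k}\big]=\beta\big[\ip{w_k,x_k-m_k}-\Gamma(x_k,p_k)\big],$$
where we used $\psi^*(w_k)=\ip{w_k,x_k}-\psi(x_k)$. Sum over $k$. Since $Q_l=\psi^*(0)=-\psi(\hat y)$, we have $Q_0-Q_l=\Gamma(y,p_0)-\Delta$, and the claim follows.
\end{proof}

To apply the lemma to Algorithm~\ref{alg:epoch}, set
$$\zeta_k:=x_k+\textstyle\sum_i2^i(x_k-m_k^i),\qquad\eta_k:=(u_{k-1}-\zeta_k)/\alpha,\qquad w_k:=g_k-\nu_k+\eta_k.$$
The projection step gives $\eta_k\in N_\cX(x_k)$. Therefore
\begin{equation}\label{eq:u}
w_k\in\partial\psi(x_k)\qquad\text{and}\qquad u_k=u_{k-1}-\alpha(w_k+\nu_k).
\end{equation}
Let $\cG_i$ denote the left side of \eqref{eq:zf} for these pairs, with $l=N$ and $\beta=\beta_i$.

\begin{prop}[Pillar I: one budget for all scales]\label{prop:I}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold. For fixed $y\in\cX$ and $v\in\R^d$, each of the quantities
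$$\frac N8\max_{0\le l\le N}\E\|u_l-\hat y\|^2,\qquad\sum_{k=1}^N\E[\psi(x_k)-\psi(\hat y)],\qquad\sum_{i\in\cI}2^i\,\E\cG_i$$
is at most $\frac12N\Delta+2(1+4\kappa+\|v\|)^2$.
\end{prop}

The first two bounds are familiar from the subgradient method. The third is what the moving averages contribute. When $v=0$ and $\Delta\lesssim1/N$, it says that the gap per step on windows of length about $N/4^i$ is $\lesssim2^{-i}/N$. This lets us treat a whole epoch as though the problem were linear.

\begin{prop}[Pillar II: linearization of an epoch]\label{prop:II}
Suppose that Assumptions~\ref{ass:A} and \ref{ass:B} hold. Run an epoch with $v=0$ from a random center $y$ that is independent of the epoch's samples and satisfies $\E\varphi(y)\lesssim1/N$. Then $\sum_k\E\|x_k\|^2\lesssim1$, $\E\|s\|^2\lesssim N$, and
\begin{equation}\label{eq:II}
\E\Big\|\sum_{k=1}^Nx_k-Js+J\sum_{k=1}^N\nu_k\Big\|\lesssim\sqrt N\,\omega(N^{-1/2})^{1/9}+N^{1/4}.
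\end{equation}
\end{prop}

Thus the queries of Phase I sum to approximately $J\sum_js_j-J\sum_k\nu_k$. Those of Phase II sum to approximately $n_2Jv=-J\sum_js_j$. The residuals cancel, and only the noise remains.

\appendix
\section{Proofs from Section~\ref{sec:notation}}
\subsection{Proof of Lemma~\ref{lem:local}}
Taking $v=0$ in the definition of differentiability shows that $\xs$ is an isolated critical point, and hence a strict local minimizer. Let $x_v$ minimize $\varphi-\ip{v,\cdot}$ over a small fixed ball around $\xs$. Then $x_v\to\xs$ as $v\to0$, so $x_v\in S(v)$ for small $v$. Since $\ip{v,x_v-\xs}\ge\varphi(x_v)-\varphi(\xs)\ge0$, we obtain $\ip{v,Jv}\ge0$.

Suppose that $\xs$ is the only critical point. This is the case for convex $f$, since the critical set is then convex. Compactness of $\cX$ and closedness of the graph imply that $S(v)$ shrinks to $\xs$ as $v\to0$. Differentiability gives the error bound for small $v$, and boundedness of $\cX$ gives it for all other $v$.

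For the second claim, note that $\xs\in\cX$ is interior to $B_r(y)$. The new subdifferential is therefore $\partial\varphi+N_{B_r(y)}$, and Assumptions~\ref{ass:A} and \ref{ass:C} persist. By the first claim, it suffices to exclude a critical point $x\ne\xs$. For small $r$, such a point must satisfy $\|x-y\|=r$ and $v:=-t(x-y)\in\partial\varphi(x)$ for some $t>0$. Hence
$$\ip{v,x-\xs}\le-\tfrac12r\|v\|.$$
By \eqref{eq:hypo}, the left side is at least $-\frac94\rho r^2$. Thus $\|v\|\le5\rho r$, and so $\ip{v,x-\xs}\le-\|v\|^2/(10\rho)$. For small $r$, this contradicts the estimate $\ip{v,x-\xs}=\ip{v,Jv}+o(\|v\|^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}
For $y\in\R^d$, let $X(y)$ minimize $\varphi+\rho\|\cdot-y\|^2$, and set $V(y)=2\rho(y-X(y))$. By \eqref{eq:hypo}, the map $(X,V)$ is a Lipschitz parametrization of $\gph\partial\varphi$, with inverse $(x,v)\mapsto x+v/(2\rho)$. By Rademacher's theorem and the area formula, for almost every $v_0$ the map $V$ has an invertible derivative at every $y_0\in V^{-1}(v_0)$. As $y$ tends to such a point, we have
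$$X(y)-X(y_0)=\nabla X(y_0)\nabla V(y_0)^{-1}(V(y)-v_0)+o(\|V(y)-v_0\|).$$
This is Assumption~\ref{ass:C} for the problem tilted by $v_0$, at its critical point $X(y_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
The convex set $\partial\varphi(\xs)$ contains the origin. For any $w$ in this set, we thus have $\xs\in S(tw)$ for all $t\in[0,1]$, which forces $Jw=0$. Since $\partial f(\xs)-\E\gs\subset\partial\varphi(\xs)$, the matrix $J$ is constant on $\partial f(\xs)$. In terms of directional derivatives, each row $a$ of $J$ satisfies
$$0=f'(\xs;a)+f'(\xs;-a)=\E\big[f'(\xs,z;a)+f'(\xs,z;-a)\big],$$
where the second equality is dominated convergence. The integrand is the width of $\partial f(\xs,z)$ in the direction $a$, so it vanishes almost surely. Hence $J\partial f(\xs,z)=\{J\gs(z)\}$ for almost every $z$. The vectors $g_j(z)$ are bounded by $L(z)$, and their limit points lie in $\partial f(\xs,z)$. Therefore $Jg_j(z)\to J\gs(z)$ almost surely, and dominated convergence finishes the proof. \qed

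\section{Proofs from Section~\ref{sec:saa}}\label{app:saa}
\subsection{Proof of Theorem~\ref{thm:saa}}
Let $\hat x_n$ be the chosen critical point. We work on the event that the empirical objective is $2$-weakly convex, whose probability tends to one. For a deterministic pair $(x,v)\in\gph\partial\varphi$, choose a selection $\tilde g$ representing $v$ in \eqref{eq:inter}, and set $e_n(x,v)=\frac1n\sum_k\tilde g(z_k)-\E\tilde g$. Then $\E\|e_n\|^2\le1/n$, and $v+e_n$ is an empirical subgradient at $x$. By \eqref{eq:hypo},
\begin{equation}\label{eq:test}
\ip{v+e_n(x,v),\,x-\hat x_n}\ge-2\|x-\hat x_n\|^2.
\end{equation}

\emph{Tightness.} Given $y\in\R^d$, let $x$ minimize $\varphi+\frac32\|\cdot-y\|^2$, and let $v=3(y-x)\in\partial\varphi(x)$. Assumption~\ref{ass:B} gives $\|y\|\le4\kappa\|y-x\|$, while \eqref{eq:test} gives $\|x-\hat x_n\|\le3\|y-\hat x_n\|+\|e_n\|$. Together,
$$\|y\|\le4\kappa\big(4\|y-\hat x_n\|+\|e_n(x,v)\|\big).$$
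The shell $\{r\le\|y\|\le2r\}$ has a net of mesh $r/(32\kappa)$ whose size depends only on $d$ and $\kappa$. If $\hat x_n$ lies in the shell, then $\|e_n\|\ge r/(8\kappa)$ for some point of the net. By Chebyshev's inequality, this has probability $O(1/(nr^2))$. Summing over $r=2^jM/\sqrt n$ with $j\ge0$ gives $O(M^{-2})$. Hence $U_n:=\sqrt n\,\hat x_n$ is tight.

\emph{Identification.} Since $\ip{v,Jv}\ge0$ for all $v$, we have $\ker J=(\operatorname{range}J)^\perp$, and $I+3J$ is invertible. Let $Q\subset\R^d$ be a countable dense set that contains all integer multiples of the vectors in a basis of $\ker J$. Put $Z_n=n^{-1/2}\sum_k\xi(z_k)$. For $p\in Q$, choose $x_n^p\in S(p/\sqrt n)$ and set $W_n^p=\sqrt n\,e_n(x_n^p,p/\sqrt n)-Z_n$. Then $\sqrt n\,x_n^p\to Jp$ and $\E\|W_n^p\|^2\le4$. Moreover, $JW_n^p\to0$ in $L^2$ by Lemma~\ref{lem:noise}.

Take any subsequential limit in law $(U,Z,(W^p)_{p\in Q})$. By \eqref{eq:test}, almost surely
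$$\ip{p+Z+W^p,\,Jp-U}\ge-2\|Jp-U\|^2\quad\text{and}\quad W^p\in\ker J\qquad\text{for all }p\in Q.$$
Taking $p=\pm le$, for a basis vector $e$ of $\ker J$ and $l\in\mathbb N$, yields
$$l\,|\ip{e,U}|\le\big(\|Z\|+\|W^{le}\|+\|W^{-le}\|\big)\|U\|+2\|U\|^2.$$
The right side is tight in $l$, so $U\in\operatorname{range}J$. The terms $W^p$ therefore drop out, and by continuity the inequality holds for all $p\in\R^d$. Choose $p$ with $p+Z=-3(Jp-U)$. The inequality forces $Jp=U$, and then $p=-Z$. Thus $U=-JZ$ in every limit, so $U_n+JZ_n\to0$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $h\in\mathcal H$, and let $x_t$ be a minimizer under $(1+th)\,d\cP$ for small $t>0$. By \eqref{eq:inter}, there is a selection $g_t(z)\in\partial f(x_t,z)$ with $-\E[(1+th)g_t]\in N_\cX(x_t)$. Hence $-t\,\E[hg_t]\in\partial\varphi(x_t)$, and Assumption~\ref{ass:B} gives $x_t=O(t)$. Assumption~\ref{ass:C} and Lemma~\ref{lem:noise} now yield
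\begin{equation}\label{eq:path}
x_t/t=-\E[h\,Jg_t]+o(1)\to-\E[h\,J\xi].
\end{equation}
The space $\mathcal H$ is dense among square integrable functions with mean zero. Thus the minimizer is a pathwise differentiable functional with efficient influence function $-J\xi$. For such a functional and a linear tangent set, the local asymptotic minimax theorem \cite[Theorem 25.21]{vdV} is the stated inequality, with $Z$ having the covariance of the efficient influence function.

If $T_n$ is asymptotically linear with influence function $\phi$, then Le Cam's third lemma \cite[Example 6.7]{vdV} gives
\begin{equation}\label{eq:third}
\sqrt n\,T_n\xrightarrow{D}\mathsf N\big(\E[h\phi],{\rm Cov}(\phi)\big)\qquad\text{under }\cP_{n,h}.
\end{equation}
For $\phi=-J\xi$, this and \eqref{eq:path} show that $\sqrt n(T_n-\xs_{n,h})$ converges in law to $Z$ for every $h$. The remaining claims follow. \qed

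\subsection{Proof of Theorem~\ref{thm:nec}}
Since $\Sigma$ is nonsingular, truncating $\xi$, centering, and applying a linear map produces a bounded function $\chi$ with mean zero and $\E[\xi\chi^\top]=I$. For $b\in\R^d$, set $h_b=\ip{b,\chi}$, so that $\E[h_b\gs]=b$. Write $t=n^{-1/2}$ and $x_{n,b}=\xs_{n,h_b}$. Let $\phi$ be the influence function of the estimator, and \emph{define} $J=-\E[\phi\chi^\top]$. Regularity and \eqref{eq:third} give $x_{n,b}/t\to-Jb$.

For $x\in\cX$, the remainder $f(x,z)-f(0,z)-\ip{\gs(z),x}$ is at least $-\frac{\rho(z)}2\|x\|^2$, and its mean is at most $\varphi(x)$. Its $L^1$ norm is therefore at most $D(x):=\varphi(x)+\|x\|^2$. Minimality of $x_{n,b}$ thus implies
\begin{equation}\label{eq:minimal}
\varphi(x_{n,b})+t\ip{b,x_{n,b}}\le\varphi(x)+t\ip{b,x}+t\|h_b\|_\infty\big(D(x)+D(x_{n,b})\big)\qquad\text{for all }x\in\cX.
\end{equation}
Setting $x=0$ gives $\varphi(x_{n,b})=O(t^2)$ and $\ip{b,Jb}\ge0$. In particular, $I+J$ is invertible.

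Let $(x_j,v_j)\to(0,0)$ be nonzero points of $\gph\partial\varphi$, and take $n=\lceil(\|x_j\|+\|v_j\|)^{-2}\rceil$. Pass to any subsequence along which $(x_j,v_j)/t$ converges, say to $(u,p)$. By \eqref{eq:subgrad}, we have $\varphi(x_j)=O(t^2)$ and
$$\varphi(x_{n,b})\ge\varphi(x_j)+\ip{v_j,x_{n,b}-x_j}-\tfrac12\|x_{n,b}-x_j\|^2.$$
Combine this with \eqref{eq:minimal} at $x=x_j$, divide by $t^2$, and pass to the limit:
$$\ip{p+b,\,u+Jb}\ge-\tfrac12\|u+Jb\|^2\qquad\text{for all }b\in\R^d.$$
Choose $b$ with $p+b=-(u+Jb)$. Then $u+Jb=0$ and $b=-p$, so $u=Jp$. We conclude that $x_j-Jv_j=o(\|x_j\|+\|v_j\|)$, which implies Assumption~\ref{ass:C}. \qed

\section{Proof of Proposition~\ref{prop:fail}}
Write $x_k=(a_k,b_k)$. Every subgradient of $f$ at $(a,b)$ has the form $(a-D,\,b+\theta)$ with $0\le D\le a_+/2$ and $|\theta|\le2$. Moreover, $D=a_+/2$ whenever $|b|>a_+^2/4$. By induction, $|a_k|\le\frac12$ and $|b_k|\le3$, so the projection is inactive and
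\begin{equation}\label{eq:arec}
a_{k+1}=(1-\alpha_k)a_k+\alpha_kD_k-\alpha_kz_{k,1}.
\end{equation}
Hence $\E a_{k+1}^2\le(1-\alpha_k/2)^2\E a_k^2+\alpha_k^2/16$. Since $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$, this gives $\limsup_k\E a_k^2/\alpha_k\le1/16$.

Because $D_k\ge0$, the sequence $a_k$ dominates the solution $a_k^0$ of \eqref{eq:arec} with $D_k$ deleted. By Lindeberg's theorem, $a_k^0/\sqrt{\alpha_k}$ converges in law to $\mathsf N(0,1/32)$. Therefore $\liminf_k\E(a_k)_+/\sqrt{\alpha_k}\ge1/(8\sqrt\pi)$.

Condition on $x_{k-1}$ and $z_{k-1,1}$, which determine $a_k$. The two equally likely values of $b_k$ differ by $2\alpha_{k-1}$, so $|b_k|\ge\alpha_k$ with conditional probability at least $\frac12$. It follows that
$$\E D_k\ge\tfrac14\E\big[a_k1_{\{0<a_k<2\sqrt{\alpha_k}\}}\big]\ge\tfrac14\Big(\E(a_k)_+-\frac{\E a_k^2}{2\sqrt{\alpha_k}}\Big)\ge\frac{\sqrt{\alpha_k}}{200}$$
for all large $k$. Now \eqref{eq:arec} gives
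$$\sum_{k=1}^n\E a_k=\sum_{k=1}^n\E D_k+\sum_{k=1}^n\frac{\E a_k-\E a_{k+1}}{\alpha_k}.$$
Summation by parts shows that the last sum is $O(n^{\gamma/2})=o(n^{1-\gamma/2})$. Thus $\bar a_n=\frac1n\sum_ka_k$ satisfies $\E\bar a_n\ge2c\,n^{-\gamma/2}$ for some $c>0$ and all large $n$. Minkowski's inequality gives $\E\bar a_n^2=O(n^{-\gamma})$. The Paley--Zygmund inequality completes the proof. \qed

\section{Proofs from Section~\ref{sec:pillars}}\label{app:pillars}
\subsection{Two deterministic lemmas}
\begin{lem}[Growth]\label{lem:growth}
We have $\varphi(x)\ge\|x\|^2/(4\kappa)$ for all $x$. For an epoch with $v=0$, we have $\Delta\le\varphi(y)\le15\kappa^2\Delta$.
\end{lem}
\begin{proof}
Let $x'$ minimize $\varphi+t\|\cdot-x\|$, where $t=\|x\|/(2\kappa)$. Then $\partial\varphi(x')$ contains a vector of norm at most $t$, so $\|x'\|\le\|x\|/2$. Hence $\varphi(x)\ge t\|x-x'\|\ge\|x\|^2/(4\kappa)$.

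Next, $\varphi(y)=\Delta+\psi(\hat y)\ge\Delta$. Since $2(y-\hat y)\in\partial\varphi(\hat y)$, we have $\|\hat y\|\le2\kappa\|y-\hat y\|$. By \eqref{eq:subgrad},
$$\psi(\hat y)\le2\ip{y-\hat y,\hat y}+\tfrac12\|\hat y\|^2+\|y-\hat y\|^2\le7\kappa^2\|y-\hat y\|^2\le14\kappa^2\Delta,$$
which proves the last claim.
\end{proof}

Define the linear map $R(x,w):=x-Jw$. For all $(x,w)\in\gph\partial\varphi$ and $r>0$, Assumption~\ref{ass:B} and the definition of $\omega$ give
\begin{equation}\label{eq:Rgraph}
\|R(x,w)\|\le2\kappa\|w\|\qquad\text{and}\qquad\|R(x,w)\|\le\kappa\,\omega(r)\big(r+\|w\|^2/r\big).
\end{equation}
The Br{\o}ndsted--Rockafellar principle \cite{BR} extends this estimate off the graph.

\begin{lem}[Linearization off the graph]\label{lem:off}
Consider an epoch with $v=0$. For $x\in\cX$ and $p\in\R^d$, set $\tilde p=p+2(y-x)$. Then for all $r>0$,
$$\|R(x,\tilde p)\|\lesssim\sqrt{\Gamma(x,p)}+\omega(r)\big(r+\|\tilde p\|^2/r\big).$$
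\end{lem}
\begin{proof}
Write $\Gamma=\Gamma(x,p)$. Let $x'$ minimize $\psi+\frac12\|\cdot-x-p\|^2$, so that $p':=p+x-x'\in\partial\psi(x')$. Then
$$\Gamma\ge\psi(x)-\psi(x')-\ip{p,x-x'}\ge\ip{p'-p,x-x'}=\|x-x'\|^2.$$
The vector $w=p'+2(y-x')$ lies in $\partial\varphi(x')$, and $w-\tilde p=3(x-x')$. Hence $\|R(x,\tilde p)\|\le4\kappa\sqrt\Gamma+\|R(x',w)\|$. If $\|\tilde p\|\le3\sqrt\Gamma$, then $\|w\|\le6\sqrt\Gamma$, and we use the first bound in \eqref{eq:Rgraph}. Otherwise $\|w\|\le2\|\tilde p\|$, and we use the second.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:I}}
We have $u_k=\zeta_k-\alpha g_k$ and $u_{k-1}=\zeta_k+\alpha\eta_k$. Expanding both squared distances to $\hat y$ and subtracting gives
$$\|u_k-\hat y\|^2\le\|u_{k-1}-\hat y\|^2-2\alpha\ip{w_k+\nu_k,\zeta_k-\hat y}+\alpha^2\|g_k\|^2.$$
The vector $\zeta_k$ is bounded and is determined before $z_k$ is drawn, so $\E\ip{\nu_k,\zeta_k-\hat y}=0$. Convexity of $\psi$ gives
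$$\ip{w_k,\zeta_k-\hat y}\ge\psi(x_k)-\psi(\hat y)+\sum_i2^i\ip{w_k,x_k-m_k^i}.$$
Sum over $k\le l$, and apply Lemma~\ref{lem:zf} pathwise for each $i$. Writing $\cG_i^l\ge0$ for the left side of \eqref{eq:zf} with $\beta=\beta_i$, we obtain
\begin{multline*}
\frac{\E\|u_l-\hat y\|^2}{2\alpha}+\sum_{k\le l}\E[\psi(x_k)-\psi(\hat y)]+\sum_i2^i\,\E\cG_i^l\\
\le\frac{\|y-\hat y\|^2}{2\alpha}+\Delta\sum_i\frac{2^i}{\beta_i}+\frac\alpha2\sum_{k\le l}\E\|g_k\|^2.
\end{multline*}
Recall that $\alpha=4/N$ and $2^i/\beta_i=2^{-i}N/4$. Each of the first two terms on the right is therefore at most $N\Delta/4$. Since $\|x_k-y\|\le2\kappa$, the third is at most $2(1+4\kappa+\|v\|)^2$. All terms on the left are nonnegative, and the proposition follows. \qed

\subsection{Proof of Proposition~\ref{prop:II}}
Lemma~\ref{lem:growth} shows that $\E\Delta$, $\E\|y\|^2$, and $\E\|y-\hat y\|^2$ are all $\lesssim1/N$. Apply Proposition~\ref{prop:I} conditionally on $y$, and use strong convexity of $\psi$. This gives
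\begin{equation}\label{eq:three}
\max_l\E\|u_l-y\|^2\lesssim\frac1N,\qquad\sum_{k=1}^N\E\|x_k-y\|^2\lesssim1,\qquad\E\cG_i\lesssim2^{-i}.
\end{equation}
The claimed bounds on $\sum_k\E\|x_k\|^2$ and $\E\|s\|^2$ follow. They imply in turn that the left side of \eqref{eq:II} is $\lesssim\sqrt N$. From \eqref{eq:u} and \eqref{eq:three} we also obtain
\begin{equation}\label{eq:partial}
\E\Big\|\sum_{k<j\le l}w_j\Big\|^2\lesssim N\qquad\text{for all }0\le k<l\le N.
\end{equation}

Fix $i\in\cI$, and let $p_0,\dots,p_N$ be the averages in Lemma~\ref{lem:zf} with $\beta=\beta_i$ and $l=N$. For $k<N$ we have $p_k/\beta=\sum_{j>k}(1-\beta)^{j-k-1}w_j$. The coefficients decrease from one, so by Abel summation this vector is a convex combination of the sums in \eqref{eq:partial}. Hence $\E\|p_k\|^2\lesssim r^2$, where $r:=4^i/\sqrt N$. Set $\tilde p_k=p_k+2(y-x_k)$ for $k\ge1$. By \eqref{eq:three}, we have $\sum_{k\ge1}\E\|\tilde p_k\|^2\lesssim Nr^2$.

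Summing the relations $p_{k-1}-p_k=\beta(w_k-p_k)$ gives $\sum_kw_k=p_0/\beta+\sum_{k\ge1}p_k$. Meanwhile, \eqref{eq:u} gives $s-\sum_k\nu_k=\sum_k\big(w_k+2(y-x_k)\big)$. We arrive at the identity
$$\sum_{k=1}^Nx_k-Js+J\sum_{k=1}^N\nu_k=\sum_{k=1}^NR(x_k,\tilde p_k)+\frac{R(y,p_0)}\beta-\frac y\beta.$$
Apply Lemma~\ref{lem:off} to each term involving $R$. The weights of these terms sum to $N+1/\beta\le2N$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:II} is therefore
$$\lesssim\sqrt{N\,\E\cG_i}+Nr\,\omega(r)+\frac{\E\|y\|}\beta\lesssim\sqrt N\big(2^{-i/2}+16^i\omega_N\big),\qquad\text{where }\omega_N:=\omega(N^{-1/2}).$$
Here we used $\omega(r)\le4^i\omega_N$.

Now let $i$ be the largest integer with $2^i\le\min\{\omega_N^{-2/9},\sqrt N/2\}$. If $i\ge1$, then $i\in\cI$, and the last display gives \eqref{eq:II}. If $i\le0$, then $\omega_N^{1/9}+N^{-1/4}\ge\frac12$, and the bound $\lesssim\sqrt N$ noted above suffices. \qed

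\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Phase I}
Let $y_j$ be the center of epoch $j$, and let $y_{\ell+1}$ be the average returned by the last epoch. The lengths satisfy $\frac12\,2^{j/q}\le N_j\le3\cdot2^{j/q}$. Consequently $2^{\ell/q}\gtrsim n$, $\ell\lesssim\log n$, and $\sum_jN_j^a\lesssim n^a$ for $a\in[\frac14,1]$.

Write $\varphi_v=\varphi-\ip{v,\cdot}$. In any epoch we have $\varphi_v(y^+)\le\psi(y^+)$ and $\psi(\hat y)=\varphi_v(y)-\Delta$. Proposition~\ref{prop:I} and Jensen's inequality thus give, conditionally on the past,
\begin{equation}\label{eq:descent}
\E\varphi_v(y^+)\le\varphi_v(y)-\frac\Delta2+\frac{K_v}N,\qquad\E\|y^+-\hat y\|^2\le\Delta+\frac{2K_v}N,
\end{equation}
where $K_v=2(1+4\kappa+\|v\|)^2$. For $v=0$, Lemma~\ref{lem:growth} and the choice of $q$ yield
$$\E\varphi(y_{j+1})\le\Big(1-\frac1{30\kappa^2}\Big)\E\varphi(y_j)+\frac{K_0}{N_j}\le4^{-1/q}\,\E\varphi(y_j)+2K_0\,2^{-j/q}.$$
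Since $\varphi(y_0)\le\kappa$, unrolling this recursion gives $\E\varphi(y_j)\lesssim2^{-j/q}$ for all $j\le\ell+1$. In particular, Proposition~\ref{prop:II} applies to every epoch of Phase I.

Set $s=\sum_js_j$. Using Minkowski's inequality for the first bound, we obtain
\begin{equation}\label{eq:phase1b}
\E\|s\|^2\lesssim n,\qquad\E\varphi(y_{\ell+1})\lesssim\frac1n,\qquad\sum_{k\le n_1}\E\|x_k\|^2\lesssim\log n.
\end{equation}
Finally, sum \eqref{eq:II} over the epochs, using $\omega(N_j^{-1/2})\le\sqrt{n/N_j}\;\omega(n^{-1/2})$:
\begin{equation}\label{eq:phase1}
\E\Big\|\sum_{k\le n_1}x_k-Js+J\sum_{k\le n_1}\nu_k\Big\|\lesssim\sqrt n\,\omega(n^{-1/2})^{1/9}+n^{1/4}.
\end{equation}

\subsection{Phase II}
We have $\frac14n^{2/3}\le n_2\le n^{2/3}$, so the tilt $v=-s/n_2$ satisfies $\E\|v\|^2\lesssim n^{-1/3}$. In particular, $\E K_v\lesssim1$. Relabel the centers of Phase II as $y_1,\dots,y_T$, and let $y_{T+1}$ be the last average. Let $\hat y_t$ and $\Delta_t$ denote the values of $\hat y$ and $\Delta$ in epoch $t$.

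Lemma~\ref{lem:growth} gives $\min\varphi_v\ge-\kappa\|v\|^2$. Together with \eqref{eq:phase1b}, this shows that
$$\E[\varphi_v(y_1)-\min\varphi_v]\le\E\big[\varphi(y_1)+\|v\|\|y_1\|+\kappa\|v\|^2\big]\lesssim n^{-1/3}.$$
Telescoping the first inequality in \eqref{eq:descent} gives $\frac1T\sum_t\E\Delta_t\lesssim n^{-1/3}/T+n^{-1/2}\lesssim n^{-1/2}$. The second inequality then gives
$$\frac1T\sum_{t=1}^T\E\big[\|y_t-\hat y_t\|^2+\|y_{t+1}-\hat y_t\|^2\big]\lesssim n^{-1/2}.$$
The vectors $v_t=v+2(y_t-\hat y_t)$ lie in $\partial\varphi(\hat y_t)$ and satisfy $\frac1T\sum_t\E\|v_t\|^2\lesssim n^{-1/3}$. Moreover,
$$\|R(y_{t+1},v)\|\le\|y_{t+1}-\hat y_t\|+2\kappa\|y_t-\hat y_t\|+\|R(\hat y_t,v_t)\|.$$
Bound the last term by \eqref{eq:Rgraph} with $r=n^{-1/6}$. Since $y_{t+1}$ is the average query of epoch $t$, we conclude that
\begin{equation}\label{eq:phase2}
\E\Big\|\sum_{k>n_1}x_k+Js\Big\|=n_2\,\E\Big\|\frac1T\sum_{t=1}^TR(y_{t+1},v)\Big\|\lesssim n^{5/12}+\sqrt n\,\omega(n^{-1/6}).
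\end{equation}

\subsection{Completing the proof}
Add \eqref{eq:phase1} and \eqref{eq:phase2}, and note that $\E\|J\sum_{k>n_1}\nu_k\|\le\kappa\sqrt{n_2}\le\kappa n^{1/3}$. Since $\omega$ is nondecreasing and $\omega\le2\omega^{1/9}$, we obtain
$$\E\Big\|\sum_{k=1}^nx_k+J\sum_{k=1}^n\nu_k\Big\|\lesssim\sqrt n\,\big(n^{-1/12}+\omega(n^{-1/6})^{1/9}\big).$$
Dividing by $\sqrt n$ and undoing the normalization proves \eqref{eq:finite}.

Now suppose that Assumption~\ref{ass:C} holds. The right side of \eqref{eq:finite} then tends to zero, and it remains to replace $\nu_k$ by $\xi(z_k)$. Set $\vartheta(x)=\E\|J(g(x,z)-\gs(z))\|^2$. This function is bounded. By Lemma~\ref{lem:noise}, it vanishes at $\xs$ and is continuous there. The vectors $J(\nu_k-\xi(z_k))$ are martingale differences, so for every $\epsilon>0$,
\begin{align*}
\E\Big\|\frac1{\sqrt n}\sum_{k=1}^nJ(\nu_k-\xi(z_k))\Big\|^2&\le\frac1n\sum_{k=1}^n\E\vartheta(x_k)\\
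&\le\sup_{\cX\cap B_\epsilon(\xs)}\vartheta+\|\vartheta\|_\infty\Big(\frac{n_2}n+\frac1{n\epsilon^2}\sum_{k\le n_1}\E\|x_k-\xs\|^2\Big).
\end{align*}
By \eqref{eq:phase1b}, the right side vanishes as $n\to\infty$ and then $\epsilon\to0$. This proves \eqref{eq:expand}. The remaining assertions follow from the central limit theorem and Theorems~\ref{thm:saa} and \ref{thm:lower}. \qed

\subsection{Proof of Corollary~\ref{cor:free}}
For large $n$, Assumptions~\ref{ass:A} and \ref{ass:B} hold with the stated inputs, and decreasing $\mu$ only decreases $\omega$. In the original units, the constants in \eqref{eq:finite} and \eqref{eq:phase1b} grow at most polynomially in $\log\log n$. Hence the right side of \eqref{eq:finite} and the quantity $\frac1n\sum_{k\le n_1}\E\|x_k-\xs\|^2$ both still tend to zero. The argument of the preceding subsection then gives \eqref{eq:expand}. \qed

\end{document}
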